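# Dynamic Pricing with Unknown Regular Demand and Dependent Supply: The Regret Exponent Is 3/5

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A spatial crowdsourcing platform posts a price in each of $G$ grids, sees who accepts, and then assigns workers that the grids share. We determine, up to logarithmic factors, how much revenue it must lose by not knowing the demand curves. Valuations are independent, lie in $[0,1]$, and have a fixed regular distribution in each grid. No smoothness is assumed. Time is divided into days. The supply dynamics of a day are known at its start and are otherwise arbitrary, provided workers can travel empty at no cost.

Suppose the optimal dynamic policies for the days earn at most $K$ in total, and each grid has daily capacity at most $\kappa$. Our strategy loses $\tilde O(G^{2/5}K^{3/5}+G\kappa)$, whatever the number of supply states. For $G\ge2$ and $K\ge G\kappa$ we prove a matching lower bound, already for monotone hazard rate demand in the matching model of Tong et al. One worker shared by two tasks forces the exponent $3/5$, while the same strategy attains $1/2$ under ample supply. The strategy uses an exact planner. In the matching model, a polynomial-time version has the same loss against $1-1/e$ times the optimum.

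## 1 INTRODUCTION

Ride-hailing and delivery platforms quote a price before they know whether it will be accepted or who will do the work. Tong et al. [16] modeled this as the Global Dynamic Pricing (GDP) problem. In each period the platform posts one unit price per grid, observes the answers, and collects the weight of a maximum matching between accepted tasks and workers.

They identify three obstacles: unknown demand, limited supply and dependent supply. They analyze the learning of one grid at a fixed supply level and, separately, the distribution of supply. This leaves open what the three obstacles cost together.

**Unknown Demand.** With unlimited supply, $T$ offers cost $\tilde\Theta(T^{2/3})$ in regret for arbitrary demand [12] and $\tilde\Theta(\sqrt T)$ for regular demand [15]. Regularity helps because it lets the seller close in on one good price. *Does it still help when the good price keeps moving?*

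**Limited Supply.** Most requesters may go unserved, so a bound polynomial in their number can be vacuous. *Can the loss be bounded in terms of attainable revenue?*

**Dependent Supply.** Serving a task withdraws a worker from other grids and changes where that worker is later. There are exponentially many supply states. *Must the cost of learning depend on them?*

**Example 1.** One worker can serve a task of distance $1$ in grid 1 or a task of distance $c\le1/8$ in grid 2. Valuations are uniform on $[0,1]$. The second task is worth $c/4$ at its best price, so the best price in grid 1 maximizes $(p-c/4)(1-p)$. It equals $1/2+c/8$. As $c$ varies, this price sweeps an interval. A platform that does not know the demand of grid 1 must learn its slope throughout that interval.

**Contributions and Roadmap.** We define a learning problem that contains GDP and also allows workers to persist, move and pool tasks (Sec. 2). For regular demand and known supply dynamics with free empty travel, we give a strategy with expected revenue at least

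$$(1-\varepsilon)\,\mathrm{OPT}-\tilde O\big(G\varepsilon^{-3/2}+G\kappa\big).$$

Here OPT is the revenue of the optimal daily pricing and dispatch policies under known demand. The notation $\tilde O$ hides logarithms of the number of tasks. Tuning $\varepsilon$ gives regret $\tilde O(G^{2/5}\mathrm{OPT}^{3/5}+G\kappa)$, and Theorem 1 shows that both terms are necessary.

The main ingredient is a demand estimator whose cumulative error is small at whichever prices a planner requests (Sec. 3). Sec. 4 turns it into a pricing strategy. Sec. 5 and Sec. 6 discuss earlier work and conclude.

## 2 PROBLEM STATEMENT

This section gives the model and the lower bounds. Proofs are in the appendices.

### 2.1 Preliminaries

**Definition 1 (Demand Curve).** Every requester in grid $g\in\{1,\dots,G\}$ has a fresh, independent unit valuation $v\in[0,1]$ and accepts a price $p$ when $v\ge p$. The curve $S_g(p)=\Pr[v\ge p]$ is fixed and unknown. It is *regular* if $1/S_g:[0,1]\to[1,\infty]$ is convex. It has *monotone hazard rate* (MHR) if $\ln S_g$ is concave.

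For smooth curves, regularity is Myerson's condition that $p+S_g(p)/S_g'(p)$ is nondecreasing [8]. Every MHR curve, as assumed in [16], is regular. Regular curves may have kinks, arbitrarily large densities, and an atom at the top of the support.

**Definition 2 (Day).** A day is a finite-horizon process with finitely many states. A state $s$ specifies:

- a finite set of tasks, where task $r$ has a grid $g(r)$ and a distance $d_r\in(0,1]$;
- a nonempty finite set of *plans*, where a plan $M$ covers some of the tasks and determines the law of the next state.

In state $s$ the platform posts $p\in[0,1]^G$ and observes the set $A$ of accepted tasks. It then chooses a plan $M$ and earns

$$\mathrm{rev}(M,A,p)=\sum_{r\in A\text{ covered by }M}d_r\,p_{g(r)}.$$

The description of a day is revealed at its start and may depend on earlier days.

The available plans and their transitions do not depend on $A$. This is the meaning of free empty travel: a plan may cover a declined task, which then pays nothing. A *GDP period* is a one-period day whose plans are the matchings of a task–worker graph.

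**Definition 3 (Size and Capacity).** The size of a day is the largest number of tasks on any of its trajectories. Days of size zero are skipped. The platform knows an integer $N\ge G$ that bounds the total size of all days. Put $L=\lceil\log_2(N+1)\rceil$.

Let $k_g(s)$ be the largest number of tasks of grid $g$ covered by a plan in state $s$. The *daily capacity* $\kappa\ge1$ bounds the sum of $k_g(s)$ along every trajectory of every day, for every grid.

For GDP periods, $\kappa$ can be taken as the largest number of workers that can reach one grid.

### 2.2 Problem Definition

Under known demand, the optimal revenue for the rest of a day satisfies

$$V^*(s)=\sup_{p\in[0,1]^G}\mathbb E_A\max_M\Big\{\mathrm{rev}(M,A,p)+\mathbb E[V^*(s')\mid s,M]\Big\}.\tag{1}$$

Here $s'$ is the next state, $V^*=0$ at the end of the day, and $A$ contains each task independently with probability $S_{g(r)}(p_{g(r)})$.

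**Definition 4 (Regret).** OPT is the expected sum of $V^*$ over the initial states of all days. The regret of a strategy is OPT minus its expected revenue.

Call a curve $S_0$ *smooth and strictly MHR* if it is continuous, $S_0(1)=0$, and on $(0,1)$ it is positive and $C^2$ with $(\ln S_0)''<0$. The uniform curve $1-p$ is an example.

**Theorem 1.** *Each of the following lower bounds holds for every strategy, on some choice of MHR curves.*

1. *For $T\ge G\ge2$, there is a market of $T$ i.i.d. GDP periods, each with one worker and two tasks, that forces regret $\Omega(G^{2/5}T^{3/5})$. The curves can be confined to any $C^2$ neighborhood of any smooth and strictly MHR curve, with a constant depending on the curve and the neighborhood.*
2. *A fixed GDP period with one grid, two workers and four tasks, repeated $T$ times, forces regret $\Omega(T^{3/5})$.*
3. *For integer $\kappa$, there are $G$ GDP periods with $\kappa$ tasks each that force regret $G\kappa/48$.*

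## 3 DEMAND ESTIMATION

We describe the estimator for one grid and drop the index $g$. Prices lie in $P=\{0,1/N,\dots,1\}$. An *interval* is a set of consecutive prices. A function on an interval is convex if its successive increments are nondecreasing.

### 3.1 Basic Idea

The planner needs an upper bound $U$ on $S$, or equivalently a lower bound on $\psi=1/S$. The function $\psi$ is convex. Moreover, if $S(p)>0$ and $Y$ indicates acceptance at $p$, then $Y\psi(p)-1$ has mean zero. Both facts are linear in $\psi$, so the plausible curves form a polyhedron.

A convex function is bounded below by extrapolating its chords. We show that any sequence of prices soon supplies the chords needed for its own later terms. Fine estimation therefore requires no designed experiments.

Extrapolation cannot locate a sudden drop of $S$ to nearly zero. We locate such drops separately by bisection, which needs only constant relative accuracy in $S$.

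### 3.2 Algorithm Details

Record every offer as a pair $(x_i,Y_i)$ of posted price and answer. For an interval $I$, let $n_I$ count the recorded offers in $I$ and let $y_I$ count the accepted ones. Put $\beta=8L$.

A function $\varphi:P\to[1,\infty)$ is *plausible* if it is nondecreasing and convex and, for every interval $I$ and every $\rho\in\{2^{-1},\dots,2^{-L-6}\}$,

$$\Big|\sum_{i:\,x_i\in I}\big(Y_i\varphi(x_i)-1\big)\Big|\le\rho\,n_I+\frac{\beta\,\varphi(\max I)}{\rho},\tag{2}$$

$$(y_I-\beta)\,\varphi(\min I)\le2n_I.\tag{3}$$

For each $j\in\{0,\dots,L\}$ we keep a *bracket* $(\mathrm{lo}_j,\mathrm{hi}_j)$, initially $(0,1+1/N)$. It is *open* while its length exceeds $1/N$, and *closed* afterwards. Midpoints are rounded down to $P$.

> **Algorithm 1: Demand Estimation**
>
> *At the start of a day:*
>
> 1. For each $p\in P$, set $U(p)=1/\min\{\varphi(p):\varphi\text{ plausible}\}$. If no function is plausible, set $U(p)=1$.
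> 2. For each closed bracket $j$ and each $p\ge\mathrm{hi}_j$, replace $U(p)$ by $\min\{U(p),2^{-j-1}\}$.
>
> *During the day, given an intended price $p$:*
>
> 3. If $2^{-j-1}<U(p)\le2^{-j}$ for an open bracket $j$, post the midpoint of that bracket. This is a *probe*. Otherwise post $p$.
>
> *At the end of the day:*
>
> 4. Consider each open bracket $j$ whose midpoint has received at least $64\beta2^j$ offers so far. If the accepted fraction is at most $2^{-j-2}$, move $\mathrm{hi}_j$ to the midpoint. Otherwise move $\mathrm{lo}_j$ there.

### 3.3 Algorithm Analysis

Let $p_r$ be the intended price of task $r$, and let $U_r$ be $U(p_r)$ on its day. Define the relative error $\lambda_r=1$ for a probe, and $\lambda_r=1-S(p_r)/U_r$ otherwise.

**Theorem 2.** *Let all curves be regular, and let intended prices depend on the past in any way. With probability at least $1-1/N$, the following hold in every grid.*

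1. *On every day, $U\ge S$ on $P$.*
2. *For every $\varepsilon\in[1/N,1]$ and all weights $0\le w_r\le U_r$ whose sum on each day is at most $\kappa$,*
$$\sum_{r:\,\lambda_r>\varepsilon}\lambda_rw_r=O\big(L^5(\varepsilon^{-3/2}+\kappa)\big).$$
3. *If every intended price maximizes $pU(p)$ over $P$, then $\varepsilon^{-3/2}$ can be replaced by $\varepsilon^{-1}$.*

The proof uses four lemmas. Let $P_+=\{p\in P:S(p)>0\}$. Extend $\psi=1/S$ from $P_+$ to a finite, nondecreasing, convex function on $P$ whose new values are at least $N\max_{P_+}\psi$.

**Lemma 3.** *With probability at least $1-1/N$, in every grid $\psi$ is plausible at all times. On this event $U\ge S$, and every unprobed task with $U_r>2^{-L-1}$ has $S(p_r)\ge U_r/8$.*

**Lemma 4.** *Let $\varphi$ and $\psi$ be plausible, and let $\lambda\in\{2^{-1},\dots,2^{-L}\}$. Suppose that on an interval $J$ we have $\Psi\le\psi\le2\Psi$ and $|\psi-\ell|\le\lambda\Psi/16$, where $\ell$ is affine. Then only $O(\beta\Psi/\lambda^2)$ recorded offers are at prices in $J$ where $|\ell-\varphi|>\lambda\Psi/4$.*

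**Lemma 5 (Extrapolation).** *Let $p_1,\dots,p_n$ lie in an interval $J$ and have weights $w_t\ge0$. Fix $\tau,B>0$. Suppose that for every $t$ there is a concave function $u_t$ on $J$ with*

$$u_t(p_t)>3\tau\qquad\text{and}\qquad\sum_{i\le t:\ |u_t(p_i)|>\tau}w_i\le B.$$

*Then $\sum_tw_t\le2L^2B$.*

**Lemma 6.** *Let $f$ be convex on an interval, with $\max f-\min f\le B$, and let $0<2^{-L-6}B\le\eta\le B$. The interval splits into $O(L\sqrt{B/\eta})$ intervals, on each of which $f$ is within $\eta$ of an affine function.*

Thus, at relative accuracy $\lambda$, the true curve has $\tilde O(\lambda^{-1/2})$ nearly affine pieces. Each piece admits weight $\tilde O(\lambda^{-2}+\kappa)$ of errors of size $\lambda$. The algorithm never needs to find these pieces.

**Complexity Analysis.** Each day, Algorithm 1 solves $N+1$ linear programs with $N+1$ variables and $O(N^2L)$ constraints.

## 4 DYNAMIC PRICING

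### 4.1 Basic Idea

We plan as though the upper curves were true. A plan made for the optimistic acceptances remains available for the real ones, because workers can travel empty. An estimation error therefore costs only the missing fares.

When dispatching, we also multiply the optimistic value of the future by $1-\varepsilon$. All relative errors below $\varepsilon$ are then paid for by a single factor $1-\varepsilon$, however long the day is. Theorem 2 pays for the larger errors.

### 4.2 Algorithm Details

> **Algorithm 2: Optimistic Pricing**, with parameter $\varepsilon$
>
> 1. At the start of a day, obtain $U_g$ from Algorithm 1 for each grid.
> 2. Compute $V$ from recursion (1), with prices in $P^G$ and with $U_g$ in place of $S_g$. Put $Q(s,M)=\mathbb E[V(s')\mid s,M]$.
> 3. In state $s$, take a maximizing price vector $p$. Pass its entries to Algorithm 1 as intended prices, and post the resulting vector $\tilde p$.
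> 4. After observing $A$, choose $M$ to maximize $\mathrm{rev}(M,A,\tilde p)+(1-\varepsilon)Q(s,M)$.

For GDP periods $Q=0$. Line 4 is then a maximum-weight matching, and the algorithm does not depend on $\varepsilon$.

### 4.3 Algorithm Analysis

**Theorem 7.** *For regular demand and $\varepsilon\in[1/N,1]$, Algorithm 2 has expected revenue at least*

$$(1-\varepsilon)\,\mathrm{OPT}-O\big(GL^5(\varepsilon^{-3/2}+\kappa)\big).$$

*Given a bound $K\ge\mathrm{OPT}$, a suitable $\varepsilon$ yields regret*

$$O\big(L^2G^{2/5}K^{3/5}+L^5G\kappa\big).\tag{4}$$

*For GDP periods, (4) holds with $K=\mathrm{OPT}$, which need not be known.*

Parts 1 and 3 of Theorem 1, with $T=K$, supply the matching lower bound.

**Corollary 8.** *Fix integers $G\ge2$, $\kappa\ge1$, $K\ge G\kappa$ and $N\ge2K$. Over markets with these parameters and $\mathrm{OPT}\le K$, the minimax regret is*

$$\tilde\Theta\big(G^{2/5}K^{3/5}+G\kappa\big).$$

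*This holds for regular demand and for MHR demand, and both for general days and for GDP periods alone.*

The next theorem treats ample supply, efficient computation, and markets that never restart.

**Theorem 9.** *Let demand be regular.*

1. *If all days are GDP periods in which all tasks can be served together, Algorithm 2 has regret $O(L^{5/2}\sqrt{G\cdot\mathrm{OPT}}+L^5G\kappa)$.*
2. *For GDP periods, a randomized strategy running in time polynomial in $N$ and the number of workers earns at least*
$$(1-1/e)\,\mathrm{OPT}-O\big(L^2G^{2/5}\mathrm{OPT}^{3/5}+L^5G\kappa\big).$$
3. *Consider a single day of $T$ periods, each with at most $N/T$ tasks, in which every plan covers at most $W\ge1$ tasks. Suppose that for all $t\le t'$, the optimal revenue over periods $t,\dots,t'$ differs by at most a known $\Delta\ge1$ between any two states of period $t$. Then some strategy has regret*
$$\tilde O\big(G^{2/5}(WT)^{3/5}+\sqrt{GW\Delta T}+GW\big)$$
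*against the optimal policy for the whole horizon.*

The condition in part 3 says that a badly placed fleet can recover at bounded cost.

**Complexity Analysis.** Line 2 solves the planning problem for known acceptance probabilities, which is NP-hard already for GDP [16]. Theorem 7 therefore makes no claim of polynomial running time. Part 2 of Theorem 9 is its efficient counterpart.

## 5 RELATED WORK

### 5.1 Pricing in Spatial Crowdsourcing

Tong et al. [16] estimate acceptance ratios separately at each price of a geometric ladder. Their approximation guarantee is $1-1/e$ with an additive loss, and they give no regret bound for the joint problem. Hikima, Akagi and Kim [10] obtain a $(1-1/e)$-approximation for an edge-weighted pricing and matching model with known log-concave demand. Our results concern the additional cost of learning.

### 5.2 Learning Demand from Posted Prices

Kleinberg and Leighton [12] established the exponent $2/3$ for unrestricted valuations. Babaioff et al. [2] bounded regret in terms of the inventory of one product. Singla and Wang [15] obtained $\tilde O(\mathrm{poly}(n)\sqrt T)$ regret for selling one item to a fixed sequence of $n$ regular buyers. Theorem 1 shows that the square-root rate does not extend to GDP. Den Boer and Zwart [6] studied repeated selling seasons with parametric demand.

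The closest work on the demand side is by Paes Leme, Sivan, Teng and Worah [13]. They show that a regular distribution has an $\varepsilon$-accurate description of size $\tilde\Theta(\varepsilon^{-1/2})$. They also show that learning it in Lévy distance takes $\tilde\Theta(\varepsilon^{-5/2})$ freely chosen price queries. Using those queries as an exploration phase leads to the exponent $5/7$, worse than the $2/3$ of plain discretization. Theorem 2 instead learns at the planner's own prices.

The exponent $3/5$ is known in other pricing models under second-order smoothness [5, 9, 18]. To our knowledge, it has not previously been obtained for general dependent supply, or for GDP, from regularity alone.

Several tools are borrowed. Multiscale confidence bands under shape constraints come from statistics [7] and have been used in isotonic bandits [4]. Inferring convex values from nearby points is standard in convex bandits [1]. The bucket argument in Lemma 5 follows Russo and Van Roy [14], and optimistic planning follows [11]. Lemma 6 is a discrete form of a classical approximation fact. The lower bounds use standard bump and hypercube arguments [17], as do [13, 18].

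## 6 CONCLUSION

With regular demand, known supply dynamics and free empty travel, the worst-case cost of learning to price is $\tilde\Theta(G^{2/5}K^{3/5}+G\kappa)$ in the range of Corollary 8. Sharing one worker between two tasks raises the exponent from $1/2$ to $3/5$. No further dependence allowed by the model raises it again. The exact logarithmic factors, and the case of unknown supply dynamics, remain open.

## A PROOF OF THEOREM 1

### A.1 One Shared Worker

Fix a smooth and strictly MHR curve $S_0$. Constants may depend on $S_0$ and on the prescribed neighborhood.

Let $\mu=\max_p pS_0(p)$, attained at $p^*\in(0,1)$. Note that $p^*\ge\mu$. The function $\zeta(x)=x+S_0(x)/S_0'(x)$ is continuous and strictly increasing on $(0,1)$, and $\zeta(p^*)=0$. Choose a real interval $J=[p^*,p^*+\delta]\subset(0,1)$, with $\delta>0$, on which $\zeta\le\mu^2/4$.

**Curves.** Put $m=\lceil(T/(G-1))^{1/5}\rceil$ and $h=\delta/(2m)$. Split $J$ into $m$ cells of half-width $h$, with centers $x_1,\dots,x_m$. Let $\chi(x)=x(1-x^2)^3$ on $[-1,1]$ and $\chi=0$ elsewhere. Grid $G$ has curve $S_0$. Given signs $\sigma_{gj}\in\{-1,1\}$, grid $g<G$ has curve

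$$S_g(p)=S_0(p)+\alpha h^2\sum_{j=1}^m\sigma_{gj}\,\chi\Big(\frac{p-x_j}{h}\Big).$$

The perturbation is supported on $J$ and has $C^2$ norm $O(\alpha)$. For a small constant $\alpha\le\mu/8$, every $S_g$ is therefore decreasing, MHR, and in the prescribed neighborhood.

**Periods.** Each period draws $(g,j)$ uniformly and independently, with $g<G$. Put $z=\zeta(x_j)$ and $c=z/\mu\le\mu/4$. The worker can serve a task of distance $1$ in grid $g$ or a task of distance $c$ in grid $G$.

Let $p$ be the price in grid $g$. If $p<c$, revenue is at most $c$. If $p\ge c$, the first task has priority, and expected revenue is at most

$$z+(p-z)S_g(p).\tag{5}$$

Equality holds when grid $G$ is priced at $p^*$.

Let $f(p)=(p-z)S_0(p)$. On $(z,1)$ we have $(\ln f)''\le-1$, and $(\ln f)'(x_j)=0$. Hence $f(x_j)\ge f(p^*)\ge\mu-z\ge3\mu/4$. For all $p\in[0,1]$ it follows that

$$f(p)\le f(x_j)e^{-(p-x_j)^2/2}\le f(x_j)-\tfrac\mu8(p-x_j)^2.\tag{6}$$

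Put $b=z+f(x_j)\ge\mu$. Call $p$ *wrong* if $\sigma_{gj}(p-x_j)\le0$. A wrong price earns at most $b$:

- If $p<c$, this follows from $c<b$.
- If $p$ is in cell $j$, the perturbation in (5) is nonpositive.
- Otherwise the perturbation adds at most $\alpha h^2$, while (6) subtracts at least $\mu h^2/8$.

The price $x_j+\sigma_{gj}\theta h$, with $0<\theta<1$, can earn at least

$$b+\tfrac{3\mu}{4}\alpha\chi(\theta)h^2-O(\theta^2h^2).$$

For a small constant $\theta$ this is $b+\Omega(h^2)$. So every wrong price costs $\Omega(h^2)$.

**Information.** On $J$ the acceptance probabilities are bounded away from $0$ and $1$. By the chain rule, flipping $\sigma_{gj}$ changes the law of the history by a Kullback–Leibler divergence of $O(\alpha^2h^4)$ times the expected number of offers to grid $g$ in cell $j$. Averaged over $(g,j)$, this is

$$O\Big(\frac{\alpha^2h^4T}{(G-1)m}\Big)=O(\alpha^2),$$

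which is at most $1/2$ for small $\alpha$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

Draw the signs uniformly. The pair $(g,j)$ of a period is independent of the past, and each price is wrong for at least one value of $\sigma_{gj}$. The posted price is therefore wrong with probability at least $(1-1/2)/2=1/4$. Some choice of signs forces regret $\Omega(Th^2)=\Omega(G^{2/5}T^{3/5})$. ∎

### A.2 A Fixed Market

Three tasks of distance $1$ share one worker. A fourth task, of distance $1/2$, has its own worker. Price $p$ earns $pH(S(p))$, where

$$H(q)=1-(1-q)^3+q/2,\qquad H'\ge1/2.$$

Put $y(t)=H(e^{-t})$ and $\pi(t)=3/(4y(t))$. At $t=0$ we have $(y,y',y'')=(3/2,-1/2,1/2)$. Thus $\pi(0)=1/2$ and $\pi'(0)>0$. Also $\pi''(0)<0$, because $2y'^2-yy''=-1/4$.

Choose $t_0>0$ such that $\pi'>0$, $\pi''<0$ and $\pi<1$ on $[0,t_0]$. Define $S_0=1$ on $[0,1/2]$, $S_0(\pi(t))=e^{-t}$ for $t\in[0,t_0]$, and $S_0=0$ above $\pi(t_0)$. This curve is MHR, with $(\ln S_0)''<0$ on $(1/2,\pi(t_0))$. Revenue equals $3/4$ on that interval and is at most $3/4$ elsewhere.

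Split a fixed compact subinterval of $(1/2,\pi(t_0))$ into $m=\lceil4T^{1/5}\rceil$ equal cells. Let $S^{(j)}$ be $S_0$ plus the bump $\alpha m^{-2}(1-x^2)^3$, with $x\in[-1,1]$ rescaled to cell $j$. For a small constant $\alpha$, this is an MHR demand curve. Under it, every price outside cell $j$ loses at least $\alpha/(2m^2)$.

Under $S_0$, some cell $j$ is used in at most $T/m$ periods in expectation. The divergence between the histories under $S_0$ and $S^{(j)}$ is $O(\alpha^2T/m^5)$. For small $\alpha$, their total variation distance is at most $1/4$. Under $S^{(j)}$, cell $j$ is then used in at most $T/m+T/4\le T/2$ periods in expectation. The regret is at least $\alpha T/(4m^2)=\Omega(T^{3/5})$. ∎

### A.3 The Capacity Term

Period $g$ has $\kappa$ tasks of distance $1$ in grid $g$, each with its own worker. Independently for each grid, valuations are uniform on $[0,1]$ or on $[0,1/2]$, with equal probability. Knowing the curve yields $3/16$ per task on average. Without that knowledge the yield is at most

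$$\max_p\tfrac12\,p\big((1-p)+(1-2p)^+\big)=\tfrac16.$$

The difference is $1/48$ per task. ∎

## B PROOFS OF DEMAND ESTIMATION

### B.1 Proof of Lemma 3

Reveal the answers one at a time, and fix $I$ and $\rho$.

Suppose first that $\max I\in P_+$. For an offer in $I$, put $X_i=(Y_i\psi(x_i)-1)/\psi(\max I)$. Given the past, $X_i$ has mean zero, absolute value at most $1$, and second moment at most $1/\psi(\max I)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, both processes

$$\exp\Big(\pm\rho\sum_{x_i\in I}X_i-\frac{\rho^2n_I}{\psi(\max I)}\Big)$$

are supermartingales. By Ville's inequality, $\psi$ ever violates (2) with probability at most $2e^{-\beta}$.

If $\max I\notin P_+$, the left side of (2) is at most $N\max_{P_+}\psi$, so (2) holds by the choice of extension.

For every $I$, the process $\exp(y_I-2n_I/\psi(\min I))$ is also a supermartingale. So (3) ever fails with probability at most $e^{-\beta}$. The total failure probability is at most

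$$G(N+1)^2(2L+13)e^{-8L}\le2^{7L}e^{-8L}\le1/N.$$

Assume no failure. Suppose a price $x$ has $n$ offers and $y$ acceptances. Inequality (2) with $\rho=1/4$ gives

$$|y-nS(x)|\le nS(x)/4+4\beta,$$

and this also holds when $S(x)=0$. In line 4 we have $4\beta/n\le2^{-j-4}$. Hence $y/n\le2^{-j-2}$ implies $S(x)\le2^{-j-1}$, and $y/n>2^{-j-2}$ implies $S(x)\ge2^{-j-3}$. With $S=0$ above $1$, every bracket therefore always satisfies

$$S(\mathrm{lo}_j)\ge2^{-j-3},\qquad S(\mathrm{hi}_j)\le2^{-j-1}.$$

Line 1 gives $U\ge1/\psi\ge S$, and line 2 preserves $U\ge S$.

Finally, let an unprobed task have $2^{-j-1}<U_r\le2^{-j}$ with $j\le L$. Bracket $j$ is closed, and line 2 forces $p_r<\mathrm{hi}_j$. So $p_r\le\mathrm{lo}_j$ and $S(p_r)\ge2^{-j-3}\ge U_r/8$. ∎

### B.2 Proof of Lemma 4

For an interval $I\subseteq J$, apply (2) to $\psi$ with $\rho=1/2$. This gives $2\Psi y_I\ge n_I/2-4\beta\Psi$, that is,

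$$y_I\ge\frac{n_I}{4\Psi}-2\beta.\tag{7}$$

The prices in $J$ with $\varphi>16\Psi$ form an interval $I$. If it is nonempty, (3) gives $y_I\le\beta+n_I/(8\Psi)$. Together with (7), this gives $n_I\le24\beta\Psi$.

Since $\ell-\varphi$ is concave, the remaining prices with $|\ell-\varphi|>\lambda\Psi/4$ split into at most three intervals on which $\ell-\varphi$ has constant sign. On each such interval $I$, the difference $\psi-\varphi$ has that sign and magnitude at least $3\lambda\Psi/16$.

Apply (2) to both functions with $\rho=\lambda/64$, and subtract:

$$\frac{3\lambda\Psi}{16}\,y_I\le\Big|\sum_{x_i\in I}Y_i\big(\psi(x_i)-\varphi(x_i)\big)\Big|\le\frac{\lambda n_I}{32}+\frac{1152\,\beta\Psi}{\lambda}.$$

By (7), the left side is at least $3\lambda n_I/64-\beta\Psi$. Thus $\lambda n_I/64\le1153\,\beta\Psi/\lambda$. ∎

### B.3 Proof of Lemma 5

Say that a pair $(a,b)$ *reaches* $p$ if $p=b+\theta(b-a)$ for some $\theta\in[0,1]$. We allow $a=b$. If $a,b\in J$ and $(a,b)$ reaches $p_t$, concavity gives

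$$3\tau<u_t(p_t)\le(1+\theta)u_t(b)-\theta u_t(a).$$

So $|u_t|>\tau$ at $a$ or at $b$.

Call a sequence of prices *free* if no term is reached by a pair of earlier prices in the sequence. We claim that a free sequence has at most $2L^2$ terms.

Its terms are distinct. Let $[a,b]$ be the convex hull of the terms so far. After two terms its length is at least $1/N$. A new term outside the hull more than doubles the length, since otherwise $(a,b)$ or $(b,a)$ reaches it. Hence at most $L$ hulls of positive length occur.

Fix one hull $[a,b]$, and consider the terms inserted inside it while it is current. Label each by its nearer endpoint, with ties going to $a$, and by $\lfloor\log_2(Nd)\rfloor$, where $d$ is the distance to that endpoint. There are at most $2(L-1)$ labels.

Suppose a term $q$ and a later term $p$ share a label, say with endpoint $a$.

- If $q<p$, then $p-q<q-a$, so $(a,q)$ reaches $p$.
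- If $p<q$, then $q-p\le q-a\le b-q$, so $(b,q)$ reaches $p$.

The case of endpoint $b$ is symmetric. Labels therefore do not repeat, and the length is at most $1+L+2L(L-1)\le2L^2$.

Now fix $\eta>0$. Replace term $t$ by $\lfloor w_t/\eta\rfloor$ tokens at price $p_t$. We place the tokens, in order, into $\lfloor B/\eta\rfloor$ buckets so that each bucket stays free.

Consider a token of term $t$. Counting this token, at most $\lfloor B/\eta\rfloor$ tokens so far have $|u_t|>\tau$, and this token is one of them. Some bucket therefore contains no such token. No pair in that bucket reaches $p_t$, so we put the token there.

It follows that $\sum_t\eta\lfloor w_t/\eta\rfloor\le2L^2B$. Let $\eta\to0$. ∎

### B.4 Proof of Lemma 6

Make the last price a piece of its own. For the other prices let $D(x)=f(x+1/N)-f(x)$, which is nondecreasing. The prices with $|D|\le\eta/N$ form an interval on which $f$ is within $\eta$ of a constant.

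Split the rest into $O(L)$ intervals, on each of which $D$ has constant sign and $\delta<|D|\le2\delta$ for some $\delta$. If such an interval has $n$ prices, then $n\delta\le B$.

Put $k=\lceil\sqrt{B/\eta}\rceil$. Cut the interval into at most $k$ blocks, each spanning at most $n/k$ steps. Cut again wherever $D$ crosses a multiple of $\delta/k$. This leaves $O(k)$ pieces. On each, the affine function with the same first value and first increment has error at most $(n/k)(\delta/k)\le\eta$. ∎

### B.5 Proof of Theorem 2

Work on the event of Lemma 3, which gives part 1. We bound the sum in part 2 over three kinds of tasks.

**Negligible demand.** Tasks with $U_r\le2^{-L-1}$ have total weight at most $1$.

**Probes.** Each of the $L+1$ brackets uses at most $L$ midpoints. A probe for bracket $j$ has weight at most $2^{-j}$. Before the last day on which the bracket uses a given midpoint, it has made fewer than $64\beta2^j$ probes there. That last day contributes weight at most $\kappa$. All probes together contribute at most $L(L+1)(64\beta+\kappa)$.

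**Remaining tasks.** By Lemma 3, these satisfy $p_r\in P_+$, $\psi(p_r)<2^{L+4}$ and $w_r\le8/\psi(p_r)$. Classify those with $\lambda_r>\varepsilon$ by powers of two $\lambda$ and $\Psi$ such that

$$\lambda<\lambda_r\le2\lambda,\qquad\Psi\le\psi(p_r)<2\Psi.$$

Then $\lambda>\varepsilon/2$ and $\lambda\in\{2^{-1},\dots,2^{-L}\}$. There are $O(L)$ values of $\Psi$.

Fix a class. Apply Lemma 6 to $\psi$ on $\{x\in P_+:\Psi\le\psi(x)<2\Psi\}$, with $B=\Psi$ and $\eta=\lambda\Psi/16$. We obtain $O(L\lambda^{-1/2})$ pieces. Fix a piece $J$ with affine approximation $\ell$, and list the tasks of the class with $p_r\in J$ in time order.

For such a task, let $\varphi_r$ attain the minimum for $p_r$ in line 1 on its day. Line 2 only lowers $U$, so

$$\varphi_r(p_r)\le1/U_r=(1-\lambda_r)\psi(p_r).$$

Put $u_r=\ell-\varphi_r$ and $\tau=\lambda\Psi/4$. The function $u_r$ is concave, and $u_r(p_r)>15\lambda\Psi/16>3\tau$.

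By Lemma 4, only $O(\beta\Psi/\lambda^2)$ listed tasks from earlier days have $|u_r|>\tau$ at their price. Each has weight at most $8/\Psi$. Tasks from the same day have total weight at most $\kappa$. Lemma 5 therefore bounds the weight of the whole list by $O(L^2(\beta\lambda^{-2}+\kappa))$.

Multiply by $2\lambda$ and sum over pieces and classes. The result is

$$\sum_{\lambda>\varepsilon/2}O\big(L^4(\beta\lambda^{-3/2}+\kappa\lambda^{1/2})\big)=O\big(L^5(\varepsilon^{-3/2}+\kappa)\big).$$

This proves part 2.

For part 3, let $\mu=\max_{x\in P}xS(x)$. If $\mu=0$, every remaining task has $p_r=0$ and $\lambda_r=0$. Otherwise $f(x)=\psi(x)-x/\mu$ is convex and nonnegative on $P_+$. Since $U\ge S$, we have $p_rU_r\ge\mu$. For a task of class $(\lambda,\Psi)$ this gives

$$f(p_r)\le\psi(p_r)-1/U_r=\lambda_r\psi(p_r)\le4\lambda\Psi.$$

We may thus restrict the interval of the class to the subinterval where $f\le4\lambda\Psi$. Apply Lemma 6 to $f$ there, with $B=4\lambda\Psi$ and $\eta=\lambda\Psi/16$. Since $\psi-f$ is affine, $O(L)$ pieces now suffice for $\psi$. The same summation gives $O(L^5(\varepsilon^{-1}+\kappa))$. ∎

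## C PROOFS OF DYNAMIC PRICING

### C.1 Proof of Theorem 7

Call a day *valid* if $U_g\ge S_g$ on $P$ for every grid. Validity is determined at the start of the day.

**Optimism.** Consider a valid day, and let $n(s)$ be the largest number of tasks on a trajectory from $s$. Round any price vector down to $P^G$. Its optimistic acceptance set can be coupled to contain the true acceptance set of the original vector. Each fare falls by at most $1/N$. Backward induction in (1) gives

$$V(s)\ge V^*(s)-n(s)/N.\tag{8}$$

**One period.** Condition on the history up to a state $s$ of a valid day. Let $p$ be the intended vector. Draw $A^+$ with the probabilities $U_{g(r)}(p_{g(r)})$, and let $M^+$ maximize $\mathrm{rev}(M,A^+,p)+Q(s,M)$. Let $w_r$ be the expected contribution of task $r$ to $\mathrm{rev}(M^+,A^+,p)$. Then

$$V(s)=\sum_rw_r+\mathbb E\,Q(s,M^+),\qquad 0\le w_r\le U_r,\qquad\sum_{r:\,g(r)=g}w_r\le k_g(s).$$

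Couple the real answers to $A^+$ by retaining each unprobed task of $A^+$ independently with probability $1-\lambda_r$. Draw the answers to probes independently.

The plan $M^+$ is available whatever the real answers are, and probes earn nonnegative revenue. So the plan $M$ chosen in line 4 satisfies

$$\begin{aligned}
\mathbb E\big[\mathrm{rev}(M,A,\tilde p)+(1-\varepsilon)V(s')\big]
&\ge\sum_r(1-\lambda_r)w_r+(1-\varepsilon)\,\mathbb E\,Q(s,M^+)\\
&\ge(1-\varepsilon)V(s)-\sum_{r:\,\lambda_r>\varepsilon}\lambda_rw_r.
\end{aligned}\tag{9}$$

**Summation.** Inequality (9) telescopes over each valid day, and invalid days earn nonnegative revenue. The rounding errors in (8) total at most $1$.

On the event of Theorem 2 all days are valid, and the weights satisfy the hypotheses of its part 2. The error terms in (9) then total $O(GL^5(\varepsilon^{-3/2}+\kappa))$. The complementary event has probability at most $1/N$. On it, the optimal values and the error terms each total at most $N$, so it costs $O(1)$. This proves the first claim.

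For (4), we may assume $0<K\le N$. Take $\varepsilon=L^2(G/K)^{2/5}$, which is at least $1/N$. If $\varepsilon\le1$, substitute it into the first claim. Otherwise the regret is at most $K\le L^2G^{2/5}K^{3/5}$. For GDP periods the algorithm does not depend on $\varepsilon$, so $\varepsilon$ can be chosen in the analysis. ∎

### C.2 Proof of Theorem 9

**Part 1.** In every grid with tasks, the intended price maximizes $pU_g(p)$. Using part 3 of Theorem 2 in C.1 gives regret

$$\varepsilon\,\mathrm{OPT}+O\big(GL^5(\varepsilon^{-1}+\kappa)\big).$$

Take $\varepsilon=L^{5/2}\sqrt{G/\mathrm{OPT}}$ if this is at most $1$. Otherwise the trivial bound OPT suffices.

**Part 2.** We use the following theorem [3]. Given value oracle access to a nonnegative monotone submodular function and an independence oracle for a matroid, a randomized polynomial-time algorithm finds an independent set whose expected value is at least $1-1/e$ times the maximum.

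Let $F(p)$ be the expected maximum matching weight under the curves $U_g$. A *scenario* gives each task an independent uniform number $\xi_r\in[0,1]$. In a scenario, the pair $(g,x)$ supplies a copy, of weight $d_rx$, of each task $r$ in grid $g$ with $\xi_r\le U_g(x)$.

Make the copies of a task parallel in the transversal matroid of the period. The maximum weight of an independent set of supplied copies is a weighted matroid rank function. It is therefore monotone and submodular in the set of chosen pairs. For one pair per grid, its expectation is $F(p)$.

Average this function over polynomially many scenarios. By Hoeffding's inequality, with probability at least $1-N^{-2}$ the average is within $1/N$ of $F$ at all $(N+1)^G$ price vectors. Apply [3] to the average, subject to at most one price per grid, and fill in any missing prices arbitrarily. The resulting vector satisfies

$$\mathbb E\,F(p)\ge(1-1/e)V(s)-O(1/N).$$

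Use it as the intended vector. Theorem 2 still applies, and (9) holds with $F(p)$ in place of $V(s)$. There are at most $N$ periods, so summing and choosing $\varepsilon$ as in C.1 proves the claim.

**Part 3.** Cut the horizon into blocks of $H=\lceil\sqrt{\Delta T/(GW)}\rceil$ periods, the last possibly shorter. Run Algorithm 2 with each block as a day, started from the state actually reached. We may take $\kappa=WH$ and $K=WT$.

In any block after the first, the optimal policy for the whole horizon earns at most the largest block value over all starting states. This exceeds the block value from our state by at most $\Delta$. There are at most $T/H$ such blocks. The regret against that policy is therefore at most (4) plus $\Delta T/H$. Substituting $H$ gives the stated bound. ∎
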